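# EQUIVALENT COST FUNCTIONALS AND NEGATIVE CONTROL WEIGHTS: A THRESHOLD AT DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the equivalent cost functional method reaches when the cost is not quadratic. For a linear system driven by a scalar Brownian motion, with a uniformly surjective control coefficient in the diffusion, we find all semiconvex cost functionals of quadratic growth that are equivalent to a given one with bounded second derivatives. We then consider the system $\mathrm dx=u\,\mathrm dW$ in $\mathbb R^n$ with the cost $\mathbb E[g(x(T))-\kappa\int_0^T\ell(u)\mathrm dt]$, where $g$ and $\ell$ are deterministic, uniformly convex $C^2$ functions with bounded Hessians. If $n\le3$, this functional is convex exactly when it is equivalent to one with convex integrands. This fails for every $n\ge4$. The worst ratio between the largest values of $\kappa$ with these two properties is asymptotic to $n/(2\ln n)$.

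**Mathematics Subject Classification.** 93E20, 49N10, 60G44, 46B07.

**Keywords and phrases.** Equivalent cost functional, negative control weight, hidden convexity, martingale cotype.

## 1. Introduction

When the control enters the diffusion, a stochastic control problem may be convex although its running cost is concave in the control. For linear quadratic (LQ) problems, see Chen *et al.* [4]. Yu [17] proposed to treat such problems by changing the cost. Two cost functionals are *equivalent* if they rank the admissible controls in the same way. Itô's formula for quadratic forms gives a family of equivalent functionals, in which one looks for a *standard* member, that is, one with convex integrands. Related criteria appear in Du [6], and recent applications in [8, 11].

The paper [17] leaves room for other families of equivalent functionals, and it suggests applying the method to nonlinear problems. This raises two questions. Which functionals are equivalent to a given one? And if a negative control weight is small enough to keep the problem convex, can it always be removed by passing to an equivalent functional?

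For LQ problems the second question is well understood. Uniform convexity implies the solvability of the Riccati equation (Sun *et al.* [13, 14]), and completion of squares then gives a convex integrand. For non-quadratic costs, Li and Yu [10] solve the Hamiltonian system assuming only uniform convexity of the functional. In the deterministic setting, Bansil and Mészáros [2] give sufficient conditions for a quadratic transformation to make the integrands convex, and Dacorogna [5] studies when a variational integral is convex. To our knowledge, the two questions have not been studied for non-quadratic stochastic problems.

We first show that, for costs with bounded second derivatives and a uniformly surjective diffusion control coefficient, the quadratic family of [17] contains every semiconvex equivalent functional, up to a positive factor and affine terms (Theorem 3.3).

We then take the $n$-dimensional version of the system in [17], Example 4.5, with a deterministic convex terminal cost and a concave control cost of weight $\kappa$, both with bounded, uniformly definite Hessians. Let $\kappa^*$ be the largest weight for which the functional is convex, and $\kappa^\circ$ the largest for which it has a standard equivalent. Let $\rho_n$ be the supremum of $\kappa^*/\kappa^\circ$ over all such costs. Our main results, Theorems 4.6, 4.9 and 4.12, state that

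$$\rho_1=\rho_2=\rho_3=1,\qquad \rho_n>1\quad(n\ge4),\qquad \rho_n\sim\frac{n}{2\ln n}.$$

The proofs identify $\kappa^*$ with a martingale cotype constant, as in Pisier [12], and $\kappa^\circ$ with a constant of factorization through a Hilbert space, as in Kwapień [9]. Given this identification, the classical geometry of $\ell_p^n$ already indicates failure in sufficiently high dimension. The asymptotic formula uses a Dvoretzky–Rogers selection (see [16]) and a stochastic integral version of Nemirovski's inequality, for which the constant $2\ln n$ is familiar from Rademacher sums (see [7]). The threshold between dimensions three and four needs different arguments. Its proof borrows the extremal function method of Burkholder [3] and the cyclic configurations of Aumann and Hart [1] and Tartar [15].

Section 2 fixes the setting. Section 3 describes the equivalent cost functionals, Section 4 treats negative control weights, and Section 5 concludes.

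## 2. Notations and problem formulation

The superscript $\tau$ denotes transposition, and $\mathcal S^n$ is the space of symmetric $(n\times n)$ matrices. We write $P[x]=\langle Px,x\rangle$. A function $h$ is called *homogeneous* if $h(cx)=c^2h(x)$ for all real $c$.

Let $W$ be a one-dimensional Brownian motion on $[0,T]$, with augmented filtration $\mathbb F=\{\mathcal F_t\}$. All processes are progressively measurable. For $u\in\mathcal U_{ad}=L^2_{\mathbb F}(0,T;\mathbb R^m)$, let $x^u$ solve

$$\mathrm dx=(Ax+Bu)\mathrm dt+(Cx+Du)\mathrm dW,\qquad x(0)=x_0\in\mathbb R^n,\tag{2.1}$$

where $A,B,C,D$ are bounded processes and $x_0$ is fixed. A *cost functional* has the form

$$J(u)=\mathbb E\Big[\int_0^TL(t,x^u(t),u(t))\mathrm dt+g(x^u(T))\Big].\tag{2.2}$$

Here $L$ and $g$ may be random. They are continuous in $z=(x,u)$ and $x$ respectively, and

$$|L(t,z)|\le L_0(t)+c|z|^2,\qquad |g(x)|\le g_0+c|x|^2,\tag{2.3}$$

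with $L_0,g_0$ integrable and $c$ constant.

**Definition 2.1** (Yu [17])**.** $J$ and $\tilde J$ are *equivalent* if, for all $u^1,u^2\in\mathcal U_{ad}$, the inequality $J(u^1)<J(u^2)$ holds exactly when $\tilde J(u^1)<\tilde J(u^2)$.

**Definition 2.2.** $J$ is *standard* if $L(t,\cdot)$ and $g$ are convex. It is *semiconvex* if $L(t,\cdot)+c|\cdot|^2$ and $g+c|\cdot|^2$ are convex for some constant $c$. It is *smooth* if $L(t,\cdot)$ and $g$ are $C^2$ with uniformly bounded Hessians.

As in [17], let $\Theta$ consist of the bounded $\mathcal S^n$-valued processes with $\mathrm dP=\Gamma\mathrm dt+\Lambda\mathrm dW$, where $\Gamma,\Lambda$ are bounded. A *quadratic potential* is a function $\varphi(t,x)=\frac12P(t)[x]+\langle p(t),x\rangle$, where $P\in\Theta$ and $\mathrm dp=\gamma\mathrm dt+\lambda\mathrm dW$ with $\gamma,\lambda\in L^2_{\mathbb F}(0,T;\mathbb R^n)$. Put

$$\begin{aligned}\mathcal A\varphi(t,x,u)={}&\tfrac12\Gamma[x]+\langle\gamma,x\rangle+\langle Px+p,Ax+Bu\rangle\\&+\langle\Lambda x+\lambda,Cx+Du\rangle+\tfrac12P[Cx+Du].\end{aligned}$$

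Itô's formula gives, for every $u\in\mathcal U_{ad}$,

$$\mathbb E\Big[\int_0^T\mathcal A\varphi(t,x^u,u)\mathrm dt-\varphi(T,x^u(T))\Big]=-\varphi(0,x_0).\tag{2.4}$$

Adding (2.4) to $J$ yields an equivalent functional. For $p=0$ it is the functional $J^P$ of [17].

## 3. Description of the equivalent cost functionals

The first lemma adapts the von Neumann–Morgenstern uniqueness argument for expected utility.

**Lemma 3.1.** *If $\tilde J$ is equivalent to $J$, then $\tilde J=aJ+b$ for constants $a>0$ and $b$.*

*Proof.* Let $Y(u)\in L^1(\Omega;\mathbb R^2)$ be the pair of random costs whose expectations are $J(u)$ and $\tilde J(u)$. By (2.3) and Vitali's theorem, $Y$ is continuous on $\mathcal U_{ad}$.

Fix $u^1,u^2$ and $\theta\in(0,1)$. Choose $E_\varepsilon\in\mathcal F_\varepsilon$ of probability $\theta$, and put $u^i_\varepsilon=1_{(\varepsilon,T]}u^i$. Then

$$Y(1_{E_\varepsilon}u^1_\varepsilon+1_{E_\varepsilon^c}u^2_\varepsilon)=1_{E_\varepsilon}Y(u^1_\varepsilon)+1_{E_\varepsilon^c}Y(u^2_\varepsilon).$$

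Since $\mathbb E[Y(u^i)|\mathcal F_\varepsilon]\to\mathbb EY(u^i)$ in $L^1$, the expectation tends to $\theta\mathbb EY(u^1)+(1-\theta)\mathbb EY(u^2)$. Thus the closure of the range of $(J,\tilde J)$ is convex. It contains no segment of negative slope, so it lies in a line. If $J$ is not constant, Definition 2.1 makes the slope positive and finite. If $J$ is constant, so is $\tilde J$. □

**Assumption (ND).** $DD^\tau\ge\delta I$ for some constant $\delta>0$.

This holds in Examples 4.5 and 4.6 of [17]. It allows the state, the control and the terminal state to be prescribed almost independently.

**Lemma 3.2.** *Let (ND) hold. For any initial state, any $\mathbb R^{n+m}$-valued process $(y,w)$ and any $\mathcal F_T$-measurable $\eta$ in $\mathbb R^n$, there are $u_k\in\mathcal U_{ad}$ such that $(x^{u_k},u_k)\to(y,w)$ in measure on $[0,T]\times\Omega$ and $x^{u_k}(T)\to\eta$ in probability.*

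*Proof.* Put $D^+=D^\tau(DD^\tau)^{-1}$ and $\hat A=A-BD^+C$. To steer the state on $[s,s+\varepsilon]$ towards a bounded $\mathcal F_s$-measurable $\zeta$, solve $\dot{\bar x}=\hat A\bar x$, $\bar x(s)=\zeta$, and use the feedback $u=D^+[r(x-\bar x)-Cx]$. The error $e=x-\bar x$ satisfies $\mathrm de=(\hat A+rBD^+)e\,\mathrm dt+re\,\mathrm dW$. Hence

$$|e(s+\varepsilon)|\le|e(s)|\exp\big\{r(W(s+\varepsilon)-W(s))-\tfrac12r^2\varepsilon+c(1+r)\varepsilon\big\}\to0$$

as $r\to\infty$. For large $r$ we therefore have $|x(s+\varepsilon)-\zeta|\le c\varepsilon$ outside an event of probability at most $\varepsilon$.

By density we may assume that $(y,w)$ equals a bounded $\mathcal F_{t_i}$-measurable $(y_i,w_i)$ on each interval $(t_i,t_{i+1}]$ of a partition, and that $\eta$ is bounded and $\mathcal F_{T'}$-measurable with $T'<T$. Refine the partition to have mesh at most $h$. Steer towards $y_i$ on $[t_i,t_i+\varepsilon]$ and towards $\eta$ on $[T-\varepsilon,T]$, and take $u=w$ elsewhere.

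On the event that the $i$th steering succeeds, the usual SDE estimate bounds the mean square of $x(t)-y_i$ by $ch$ until the next steering interval. Let $\varepsilon\to0$ and then $h\to0$. □

**Theorem 3.3.** *Let (ND) hold, let $J$ be smooth and let $\tilde J$ be semiconvex. Then $\tilde J$ is equivalent to $J$ if and only if there are $a>0$ and a quadratic potential $\varphi$ such that, almost everywhere,*

$$\tilde L-aL-\mathcal A\varphi\qquad\text{and}\qquad\tilde g-ag+\varphi(T,\cdot)$$

*do not depend on $(x,u)$.*

*Proof.* Sufficiency follows from (2.4). For necessity, take $a$ from Lemma 3.1 and put $K=\tilde L-aL$, $k=\tilde g-ag$. These define a semiconvex cost functional that is constant on $\mathcal U_{ad}$.

*Step 1: $K$ and $k$ are polynomials of degree at most two.* Write $\Delta_hK(z)=K(z+h)+K(z-h)-2K(z)$. Fix $v\in\mathcal U_{ad}$, let $\xi$ be its state with $\xi(0)=0$, and put $h=(\xi,v)$. For every $u$,

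$$\mathbb E\int_0^T\Delta_{h(t)}K(t,x^u,u)\mathrm dt+\mathbb E\,\Delta_{\xi(T)}k(x^u(T))=0.\tag{3.1}$$

By semiconvexity, the integrands have integrable lower bounds independent of $u$. By Lemma 3.2 and Fatou's lemma, the left side is nonpositive when $(x^u,u)$ and $x^u(T)$ are replaced by an arbitrary process and an arbitrary $\mathcal F_T$-measurable vector. Choose these to maximize the integrands over the first $N$ rational points, and let $N\to\infty$. We obtain

$$\mathbb E\int_0^T\sup_z\Delta_{h(t)}K(t,z)\mathrm dt+\mathbb E\sup_x\Delta_{\xi(T)}k(x)\le0.$$

So both integrands in (3.1) equal their suprema almost everywhere, for every $u$. By Lemma 3.2, $\Delta_{h(t)}K(t,\cdot)$ and $\Delta_{\xi(T)}k$ are constant functions.

Now apply Lemma 3.2 with initial state $0$, making $h(t)$ and $\xi(T)$ tend to arbitrary rational vectors. It follows that, almost everywhere, all second differences of $K(t,\cdot)$ and $k$ are constant. Their mollifications have constant Hessians, which proves the claim.

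*Step 2: construction of $\varphi$.* By (2.3), the quadratic coefficients of $K,k$ are bounded and the linear ones are square integrable. Define $(P,\Lambda)$ and $(p,\lambda)$ by the linear backward SDEs with drifts and terminal values

$$\begin{aligned}\Gamma&=K_{xx}-(PA+A^\tau P+\Lambda C+C^\tau\Lambda+C^\tau PC),&P(T)&=-k_{xx},\\ \gamma&=K_x(t,0,0)-A^\tau p-C^\tau\lambda,&p(T)&=-k_x(0).\end{aligned}$$

If $X$ is the uncontrolled state with $X(s)=x$, then $P(s)[x]=-\mathbb E\big[\int_s^TK_{xx}[X]\mathrm dt+k_{xx}[X(T)]\,\big|\,\mathcal F_s\big]$. Hence $P$ is bounded. So far $\Lambda$ is only square integrable, but (2.4) holds for bounded $u$, because $\sup_t|x^u(t)|$ then has all moments.

The function $R=K-K(t,0,0)-\mathcal A\varphi$ vanishes when $u=0$. Put $Y(s)=\int_0^sR(t,x^u,u)\mathrm dt$. By (2.4), $\mathbb EY(T)$ is the same for all bounded $u$, so it is zero. Replacing $u$ by $0$ on $(s,T]\times E$, with $E\in\mathcal F_s$, gives $\mathbb E[1_E(Y(T)-Y(s))]=0$. Thus $Y$ is a continuous martingale of finite variation, and $Y=0$.

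Hence $R(t,x^u,u)=0$ almost everywhere for bounded $u$, and by density for all $u$. Lemma 3.2 gives $R=0$. In particular $K_{xu}=PB+\Lambda D+C^\tau PD$. By (ND), $\Lambda$ is bounded, and then so is $\Gamma$. Therefore $P\in\Theta$. □

## 4. Problems with negative control weight costs

From now on $m=n$, and for $\kappa\ge0$ we consider

$$\mathrm dx=u\,\mathrm dW,\quad x(0)=x_0,\qquad J_\kappa(u)=\mathbb E\Big[g(x(T))-\kappa\int_0^T\ell(u(t))\mathrm dt\Big].\tag{4.1}$$

**Assumption (H).** $g,\ell\in C^2(\mathbb R^n)$ are deterministic, and their Hessians lie between two positive multiples of $I$.

Let $\mathcal N$ and $\mathcal Q$ be the closures of the ranges of $\nabla^2\ell$ and $\nabla^2g$, and put

$$\alpha(v)=\max_{N\in\mathcal N}N[v],\qquad\beta(x)=\min_{Q\in\mathcal Q}Q[x].$$

Let $\kappa^*$ be the largest $\kappa$ such that

$$\kappa\,\mathbb E\int_0^T\alpha(v)\mathrm dt\le\mathbb E\,\beta\Big(\int_0^Tv\,\mathrm dW\Big)\quad\text{for all }v\in\mathcal U_{ad}.\tag{4.2}$$

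Let $\kappa^\circ$ be the largest $\kappa$ for which some $P\in\mathcal S^n$ satisfies

$$\kappa\alpha\le P[\cdot]\le\beta.\tag{4.3}$$

By Itô's isometry, $0<\kappa^\circ\le\kappa^*<\infty$. These definitions make sense for any nonempty compact sets $\mathcal N,\mathcal Q$ of positive definite matrices.

**Proposition 4.1.** *Under (H), $J_\kappa$ is convex if and only if $\kappa\le\kappa^*$, and it is uniformly convex if $\kappa<\kappa^*$. It is equivalent to a standard cost functional, possibly with random integrands, if and only if $\kappa\le\kappa^\circ$.*

*Proof.* With $\xi=\int_0^Tv\,\mathrm dW$, the second derivative of $J_\kappa$ at $u$ in the direction $v$ is

$$\mathbb E\,\nabla^2g(x^u(T))[\xi]-\kappa\,\mathbb E\int_0^T\nabla^2\ell(u)[v]\mathrm dt.$$

Choose measurable $\eta,w$ with $\nabla^2g(\eta)[\xi]\le\beta(\xi)+\varepsilon$ and $\nabla^2\ell(w)[v]\ge\alpha(v)-\varepsilon$. Lemma 3.2 and dominated convergence show that the infimum of the second derivative over $u$ is $\mathbb E\beta(\xi)-\kappa\mathbb E\int_0^T\alpha(v)\mathrm dt$. This proves the first assertion.

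If (4.3) holds, the convex functions $\frac12P[u]-\kappa\ell(u)$ and $g(x)-\frac12P[x]$ define an equivalent functional. Conversely, apply Theorem 3.3 to a standard equivalent functional. Convexity gives $P(t)\ge a\kappa\nabla^2\ell(u)$ and $P(T)\le a\nabla^2g(x)$ for all $u,x$, almost everywhere. Since $P$ has continuous paths, $P(T,\omega)/a$ satisfies (4.3) for almost every $\omega$. □

We define $\rho_n=\sup\kappa^*/\kappa^\circ$, over all $g,\ell$ satisfying (H).

**Lemma 4.2.** *The sequence $\rho_n$ is nondecreasing. Moreover, $\rho_n\ge\kappa^*/\kappa^\circ$ for any nonempty finite sets $\mathcal N,\mathcal Q$ of positive definite matrices.*

*Proof.* Adding $x_{n+1}^2/2$ to $g$ and $u_{n+1}^2/(2\kappa^*)$ to $\ell$ does not decrease $\kappa^*$ and does not increase $\kappa^\circ$.

Given a finite $\mathcal N$, let $H(s)$ be a smooth path in its convex hull that visits every element and is constant near $\pm\infty$. The function $\ell(u)=\frac12H(\theta\ln|u|)[u]$ is smooth, and $\nabla^2\ell=H(\theta\ln|u|)+O(\theta)$ uniformly. Construct $g$ from $\mathcal Q$ in the same way. This changes $\alpha,\beta$, and hence $\kappa^*,\kappa^\circ$, by factors $1+O(\theta)$. Let $\theta\downarrow0$. □

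We also need a form of the usual separation argument in Hilbert space factorization (see [9, 16]).

**Lemma 4.3.** *Let $h_1,h_2$ be continuous homogeneous functions on $\mathbb R^n$, and suppose that no $P$ satisfies $h_1\le P[\cdot]\le h_2$. Then there are $P$ with $P[\cdot]\le h_2$ and nonempty sets $S,F$ of nonzero vectors, with $|S|+|F|\le\frac12n(n+1)+1$, such that $h_1>P[\cdot]$ on $S$, $h_2=P[\cdot]$ on $F$, and*

$$\sum_{s\in S}ss^\tau=\sum_{f\in F}ff^\tau.\tag{4.4}$$

*Proof.* Among all $P$ with $P[\cdot]\le h_2$, minimize $\max_{|s|=1}(h_1(s)-P[s])$. The minimum exists by compactness and is positive. Let $S_0$ be the set of maximizing unit vectors, and $F_0$ the set of unit vectors where $P[\cdot]=h_2$.

If some form $M[\cdot]$ were positive on $S_0$ and negative on $F_0$, then $P+\varepsilon M$ would be a better choice. So $0$ is in the convex hull of $\{ss^\tau:s\in S_0\}\cup\{-ff^\tau:f\in F_0\}$. Apply Carathéodory's theorem and absorb the weights into the vectors. Taking traces shows that both sets are nonempty. □

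### 4.1. Dimensions at most three

Given a basis of $\mathbb R^3$, the *class* of a vector with nonzero coordinates is its sign vector, up to an overall sign. There are four classes.

**Lemma 4.4.** *Let $\psi\ge0$ be homogeneous on $\mathbb R^3$, and strictly convex on every line whose direction lies in an open symmetric cone $\Sigma\subset\mathbb R^3\setminus\{0\}$. Then:*

(a) *no vector of $\Sigma$ lies in the span of two zeros of $\psi$;*

(b) *for any basis consisting of zeros of $\psi$, the cone $\Sigma$ meets at most two classes.*

*Proof.* If (a) failed, a line with direction in $\Sigma$ would contain two zeros, and $\psi$ would be negative between them.

Suppose that (b) fails for the basis $e_1,e_2,e_3$. After changing signs, the missing class is $(+,+,+)$, and $\Sigma$ contains

$$s_1=(-a_{11},a_{21},a_{31}),\quad s_2=(a_{12},-a_{22},a_{32}),\quad s_3=(a_{13},a_{23},-a_{33}),$$

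with all $a_{ik}>0$. As $\Sigma$ is open, we may assume $a_{12}a_{23}a_{31}\ne a_{21}a_{32}a_{13}$.

The Perron–Frobenius theorem gives $\mu,c_1,c_2,c_3>0$ with $\sum_{i\ne k}a_{kk}c_i/a_{ik}=\mu c_k$. Dividing the $i$th coordinate by $c_i$, we may assume

$$\sum_{i\ne k}\frac1{a_{ik}}=\frac{\mu}{a_{kk}},\qquad k=1,2,3.\tag{4.5}$$

Then $q_0(x)=x_1x_2+x_2x_3+x_3x_1$ has the sign of $1-\mu$ at each $s_k$. We now choose a form $q$ and three planes $\Pi_k$, with indices modulo $3$.

*Case $\mu\ge1$.* Take $q=q_0$ and $\Pi_k=\operatorname{span}(e_k,s_k)$. The line $e_1+ts_1$ meets $\Pi_2$ and $\Pi_3$, respectively, at

$$\frac1t=a_{11}+\frac{a_{12}a_{31}}{a_{32}},\qquad\frac1t=a_{11}+\frac{a_{13}a_{21}}{a_{23}}.$$

Both points have $t>0$ and positive coordinates, so $q>0$ there. Which is nearer to $e_1$ is decided by the sign of $a_{12}a_{23}a_{31}-a_{21}a_{32}a_{13}$, and this sign is invariant under cyclic permutation of the indices.

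*Case $\mu<1$.* Take $q=-q_0$ and $\Pi_k=\operatorname{span}(e_{k+1},s_k)$. By (4.5), $a_{kk}<a_{ik}$ for $i\ne k$. The line $e_2+ts_1$ meets $\Pi_2$ and $\Pi_3$, respectively, at

$$-\frac1t=a_{21}-\frac{a_{11}a_{22}}{a_{12}}>0,\qquad-\frac1t=a_{21}+\frac{a_{23}a_{31}}{a_{33}}.$$

The second point lies strictly between $e_2$ and the first. At this point $x_1,x_2>0$ and $x_1+x_3<0$, so $q=-x_1x_3-x_2(x_1+x_3)>0$. The same holds cyclically.

In both cases, $q$ vanishes at the $e_k$, satisfies $q(s_k)\le0$, and is positive on the three lines $\Pi_k\cap\Pi_{k+1}$ away from $0$. Moreover, each of these lines contains a point $z$ lying strictly between a basis vector $e$ and a nonzero point $z'$ of another of the three lines, with $z'-e$ parallel to some $s_k$.

Let $b\ge0$ be the largest value of $\psi/q$ on the three lines, and take $z$ on a line where it is attained. The function $\psi-bq$ is strictly convex on $[e,z']$. It vanishes at $e$ and $z$ and is nonpositive at $z'$, which is impossible. □

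**Lemma 4.5.** *In the setting of Lemma 4.4, (4.4) cannot hold for a nonempty $S\subset\Sigma$ and a set $F$ of nonzero zeros of $\psi$ with $|S|+|F|\le7$.*

*Proof.* Suppose it does. Merging parallel vectors, we may assume that $F$ contains none. By (4.4), $S$ and $F$ have the same span, which is $\mathbb R^3$ by (a). So either $|F|=3$, or $|F|=4$ and $|S|=3$. It suffices to find a quadratic form that is positive on $S$ and nonpositive on $F$. For this purpose we may rescale each vector by any nonzero number.

*Case 1: $|F|=3$.* Use $F$ as a basis. Since $S$ meets at most two classes, some form $\pm x_ix_j$, $i\ne j$, is positive on $S$. It vanishes on $F$.

*Case 2: $|F|=4$, and $f_1,f_2,f_3$ lie in a plane $\{l_0=0\}$.* Normalize $l_0=1$ on $S$. For $j\le3$, let $l_j\ne0$ be a linear form vanishing at $f_j$ and $f_4$. By (a), it has no zero on $S$. If it has constant sign there, take $\pm l_0l_j$.

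Otherwise, (b) for the basis $(f_i,f_j,f_4)$ shows that $(\operatorname{sgn}l_i,\operatorname{sgn}l_j)$ takes exactly two opposite values on $S$. We may thus assume that $l_1,l_2,l_3$ have a common sign at each point of $S$. Their linear relation then reads, after relabeling, $l_3=c_1l_1+c_2l_2$ with $c_1,c_2>0$. The form $l_1l_2$ is positive on $S$, negative at $f_3$, and zero at the other $f_j$.

*Case 3: $|F|=4$, and any three $f_j$ are independent.* Rescale so that $\sum f_j=0$, and write vectors as $\sum x_jf_j$. The $x_j$ are determined up to a common additive constant. For distinct indices, the forms

$$(x_a-x_b)(x_c-x_d)\qquad\text{and}\qquad q_{abc}=(x_a-x_b)(x_b-x_c)$$

are nonpositive on $F$. The second is positive when $x_b$ lies strictly between $x_a$ and $x_c$.

By (a), the four coordinates of $s\in S$ are distinct. They order the indices as $abcd$, up to reversal. Call $\{ab|cd\}$ the *pairing* of $s$, and $b,c$ its *inner* indices. In the basis omitting $f_j$, the coordinates of $s$ are $x_i-x_j$. Its class is therefore described by a *label at $j$*, equal to the partner of $j$ if $j$ is inner, and to $0$ otherwise. By (b), at every $j$ two of the vectors $s_1,s_2,s_3$ of $S$ have the same label.

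Some index is inner for at least two of the vectors. If the three pairings were different, the three labels at that index would be different. So we may assume that $s_1,s_2$ have the pairing $\{12|34\}$. If $s_3$ does too, take $(x_1-x_3)(x_2-x_4)$.

Otherwise, $s_1$ and $s_2$ must have equal labels at both inner indices of $s_3$. After a relabeling that preserves $\{12|34\}$, the order of $s_3$ is $3124$ or $1324$. The remaining possibilities, with a form positive on $S$ in each, are as follows.

| Order of $s_3$ | Orders of $s_1,s_2$ | Form |
|---|---|---|
| $3124$ | each is $1234$ or $1243$ | $q_{124}$ |
| $3124$ | each is $2134$ or $2143$ | $q_{213}$ |
| $1324$ | both $1234$, or both $1243$ | $q_{124}$ |
| $1324$ | both $2134$ | $q_{134}$ |
| $1324$ | both $2143$ | $(x_1-x_2)(x_3-x_4)$ |

This completes the proof. □

**Theorem 4.6.** *For $n\le3$ we have $\rho_n=1$. Thus, under (H), the functional (4.1) is convex if and only if it is equivalent to a standard one.*

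*Proof.* By Lemma 4.2 we may take $n=3$. Let $\kappa=\kappa^*$. A *binary martingale* $0=M_0,M_1,\dots,M_k$ is generated by a finite tree. At each node its increment is $as$ or $-bs$, with probabilities $b/(a+b)$ and $a/(a+b)$, where $a,b>0$ and $s\in\mathbb R^3$ depend on the node.

Divide $[0,T]$ into $k$ intervals, and let the $j$th Brownian increment decide the $j$th branching. By martingale representation, $M_k=\int_0^Tv\,\mathrm dW$, where on each interval $v$ is a scalar multiple of the current $s$. Hence $\mathbb E\int_0^T\alpha(v)\mathrm dt=\sum_j\mathbb E\alpha(M_j-M_{j-1})$. Define

$$\Psi(x)=\inf_M\mathbb E\Big[\beta(x+M_k)-\kappa\sum_j\alpha(M_j-M_{j-1})\Big].$$

Then $\Psi\le\beta$, $\Psi(0)=0$ by (4.2), and $\Psi$ is homogeneous. Attaching two trees to a new root gives

$$\Psi(x)\le\frac b{a+b}\Psi(x+as)+\frac a{a+b}\Psi(x-bs)-\kappa ab\,\alpha(s).\tag{4.6}$$

Taking $x=0$ and $a=b=1$ shows that $\Psi\ge\kappa\alpha$. So $\Psi$ is finite and convex, and hence continuous.

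Suppose that no quadratic form lies between $\kappa\alpha$ and $\Psi$. Take $P,S,F$ from Lemma 4.3, and put $\psi=\Psi-P[\cdot]\ge0$. By (4.6), $\psi$ is strictly convex in all directions of the open cone $\Sigma=\{s:\kappa\alpha(s)>P[s]\}$, which contains $S$. Also $\psi=0$ on $F$. This contradicts Lemma 4.5. Hence (4.3) holds with $\kappa=\kappa^*$. □

**Remark 4.7.** The theorem covers every functional $\mathbb E[\int_0^Th(u)\mathrm dt+g(x(T))]$ for the system (4.1), with $n\le3$ and deterministic $h,g\in C^2$ having bounded Hessians. Indeed, adding a large multiple of the constant $\mathbb E[|x(T)|^2-\int_0^T|u|^2\mathrm dt]$ puts it under (H).

The proof also applies to $\alpha=\beta=\|\cdot\|^2$, for any norm on $\mathbb R^3$. It shows that the best constant $c$ in $\sum_j\mathbb E\|M_j-M_{j-1}\|^2\le c\,\mathbb E\|M_k\|^2$, over binary martingales, is exactly the squared Banach–Mazur distance to Euclidean space.

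### 4.2. Dimension four

The cycles in Lemma 4.4 exist because two planes in $\mathbb R^3$ always share a line. In $\mathbb R^4$ they need not. Let $e_1,\dots,e_4$ be the standard basis, and $f_1,\dots,f_4$ the columns of the orthogonal matrix

$$O=\frac1{\sqrt{30}}\begin{pmatrix}1&-2&-3&-4\\2&1&-4&3\\3&4&1&-2\\4&-3&2&1\end{pmatrix}.$$

All entries and all $(2\times2)$ minors of $O$ are nonzero, so any four of these eight vectors are independent. The matrix $(1/O_{ij})$ has orthogonal columns, so it is invertible. Put

$$d_e(x)=|x|^2-\max_i\langle x,e_i\rangle^2,\qquad d_f(x)=|x|^2-\max_j\langle x,f_j\rangle^2.$$

**Lemma 4.8.** *There is $\delta_0>0$ such that, for all $v\in\mathcal U_{ad}$,*

$$\delta_0\,\mathbb E\int_0^T|v|^2\mathrm dt\le\mathbb E\int_0^Td_e(v)\mathrm dt+\mathbb E\,d_f\Big(\int_0^Tv\,\mathrm dW\Big).$$

*Proof.* We construct a homogeneous function that vanishes at the $f_j$ and is uniformly convex in directions near the $e_i$. Let $Z_i$ be the union of the seven planes spanned by $e_i$ and one of the other seven vectors.

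*Step 1: convexity outside $Z_i$.* Let $V\subset\mathcal S^4$ be the span of all $e_ke_k^\tau$ and $f_jf_j^\tau$. We claim that $xx^\tau\in V$ only if $x$ is a multiple of one of the eight vectors, and that $e_ix^\tau+xe_i^\tau\in V$ only if $x$ is a multiple of $e_i$.

Write the matrix in question as $M=\sum a_ke_ke_k^\tau+\sum b_jf_jf_j^\tau$. Evaluating $\langle e_k,Mf_j\rangle$ gives

$$(a_k+b_j)O_{kj}=x_ky_j.$$

In the first case this holds for all $k$, with $y_j=\langle x,f_j\rangle$. In the second it holds for $k\ne i$, with $y_j=O_{ij}$.

If one of these $x_k$ vanishes, all $b_j$ are equal, so $M$ is diagonal and the claim follows. If some $y_j$ vanishes, we are in the first case. Then all $a_k$ are equal, and $x$ is a multiple of one of the $f_j$. Otherwise $1/O_{kj}=(a_k+b_j)/(x_ky_j)$ on at least three rows, and these rows have rank at most two. This contradicts invertibility and proves the claim.

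Let $\pi$ be the orthogonal projection onto $V^\perp$, and put

$$\Psi_0(x)=|\pi(xx^\tau)|=\max\{M[x]:M\in V^\perp,\ |M|\le1\}.$$

This function vanishes at the eight vectors and is smooth away from their multiples. The second expression gives $\partial_v^2\Psi_0\ge-2\Psi_0(v)$ in the sense of distributions.

For $x\notin Z_i$ we have $\Psi_0(x+te_i)=|M_0+tM_1|$, where $M_0=\pi(xx^\tau)$ and $M_1=\pi(e_ix^\tau+xe_i^\tau)$. By the claim, $M_1\ne0$ and $M_0+tM_1$ never vanishes. So $M_0,M_1$ are independent, and $\partial_{e_i}^2\Psi_0(x)>0$.

*Step 2: convexity on $Z_i$.* Set $\Psi_1(x)=|x|^2$ on the planes $\operatorname{span}(e_i,e_k)$. On $\operatorname{span}(e_i,f_j)$, define it by homogeneity and

$$\Psi_1(f_j+te_i)=|f_j+te_i|^2-\chi\big(\theta\ln(1+t^2)\big)(1+O_{ij}t)^2.$$

Here $0\le\chi\le1$ is a smooth compactly supported function, equal to $1$ near $0$. The second derivative in $t$ is at least $2-2O_{ij}^2-c\theta$, which is positive for small $\theta>0$.

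These planes cut the unit sphere in circles that meet only at the points $\pm e_i,\pm f_j$. Near $\pm e_i$ the prescribed values are those of $|x|^2$, and near $\pm f_j$ they are those of $|x|^2-\langle x,f_j\rangle^2$. A partition of unity on the sphere therefore extends $\Psi_1$ to a homogeneous function that is smooth away from $0$. It satisfies $\Psi_1(f_j)=0$, and $\partial_{e_i}^2\Psi_1>0$ on $Z_i\setminus\{0\}$.

*Step 3: conclusion.* Put $\Psi=\Psi_1+b\Psi_0$. On a conic neighborhood of $Z_i\setminus\{0\}$ we have $\partial_{e_i}^2\Psi_1\ge2\delta$, for some $\delta>0$. Outside a smaller such neighborhood, $\Psi$ has bounded Hessian, and Step 1 gives $\partial_{e_i}^2\Psi\ge2\delta$ if $b$ is large. Fix such a $b$.

Since $\Psi_0(e_i)=0$, we obtain $\partial_v^2\Psi\ge\delta$ in both regions for unit vectors $v$ near $\pm e_i$. For all unit $v$, $\partial_v^2\Psi$ is bounded below. By continuity, these convexity bounds extend to lines through $0$. As $\Psi(f_j)=0$, there is a constant $c$ with

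$$\partial_v^2\Psi\ge\delta|v|^2-c\,d_e(v),\qquad\Psi(x)\le\tfrac\delta4|x|^2+c\,d_f(x).$$

Apply Itô's formula to mollifications of $\Psi$ and pass to the limit. For $\xi=\int_0^Tv\,\mathrm dW$ we get

$$\tfrac12\mathbb E\int_0^T\big(\delta|v|^2-c\,d_e(v)\big)\mathrm dt\le\mathbb E\Psi(\xi)\le\tfrac\delta4\mathbb E\int_0^T|v|^2\mathrm dt+c\,\mathbb E\,d_f(\xi).$$

The lemma follows. □

**Theorem 4.9.** *For $n\ge4$ we have $\rho_n>1$. Thus there is a uniformly convex functional (4.1), satisfying (H), that is not equivalent to any standard cost functional.*

*Proof.* In dimension four, take $\mathcal N=\{\frac12(I+e_ie_i^\tau)\}_{i\le4}$ and $\mathcal Q=\{2I-f_jf_j^\tau\}_{j\le4}$. Then $\alpha=|\cdot|^2-\frac12d_e$ and $\beta=|\cdot|^2+d_f$. Lemma 4.8 and Itô's isometry give $\kappa^*\ge1+\delta_0/2$.

On the other hand, (4.3) implies $4\kappa\le\sum_iP[e_i]=\sum_jP[f_j]\le4$, so $\kappa^\circ\le1$. By Lemma 4.2, $\rho_n>1$ for all $n\ge4$. Now choose $g,\ell,\kappa$ with $\kappa^\circ<\kappa<\kappa^*$ and apply Proposition 4.1. □

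### 4.3. The loss in high dimension

Let $G_1,G_2,\dots$ be independent standard Gaussian variables. Recall that $m_k:=\mathbb E\max_{j\le k}G_j^2\sim2\ln k$. We first prove two estimates of classical type, with the constants that we need.

**Lemma 4.10.** *There are numbers $c_n\sim n/(2\ln n)$ such that $\sum_i\|v_i\|^2\le c_n\mathbb E\|\sum_iG_iv_i\|^2$ for every norm on $\mathbb R^n$ and every finite family $(v_i)$.*

*Proof.* By approximation and a linear change of variables, assume $\sum v_iv_i^\tau=I$. Then $G=\sum G_iv_i$ is a standard Gaussian vector. Choose $y_j$ successively in the dual unit ball, at maximal Euclidean distance $a_j$ from the span of $y_1,\dots,y_{j-1}$. The $a_j$ are nonincreasing.

If $\pi_k$ is the orthogonal projection onto $\operatorname{span}(y_1,\dots,y_k)$, then $\|x\|\le a_1|\pi_kx|+a_k|x|$. Hence

$$\Big(\sum_i\|v_i\|^2\Big)^{1/2}\le a_1\sqrt k+a_k\sqrt n.$$

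Given the preceding inner products, $\langle y_j,G\rangle$ is Gaussian with variance $a_j^2$. For $j\le k$, its conditional probability of lying in $[-t,t]$ is thus at most $\mathbb P(a_k|G_1|\le t)$. It follows that $\mathbb E\|G\|^2\ge a_k^2m_k$, and in particular $\mathbb E\|G\|^2\ge a_1^2$. We may take $c_n=(\sqrt k+\sqrt{n/m_k})^2$ for any $k\le n$. For large $n$, choose $k=\lceil n/\ln^2n\rceil$. □

**Lemma 4.11.** *Let $K_n$ be the best constant in $\mathbb E\|\int_0^Tw\,\mathrm dW\|_\infty^2\le K_n\mathbb E\int_0^T\|w\|_\infty^2\mathrm dt$, for $w\in\mathcal U_{ad}$. Then $K_n\le(2+o(1))\ln n$.*

*Proof.* Fix $\theta\in(0,1)$ and $n\ge2$, and put $b=(2/\theta)\ln n$. Define

$$h(s)=\frac{2}{\theta n}\,\mathrm e^{\theta s/2-1}\quad(s\le b+2/\theta),\qquad h(s)=s-b\quad(s\ge b+2/\theta).$$

This function is $C^1$ and convex, and $h(s)\ge(s-b)^+$. For $U(x,a)=ah(x^2/a)$, with $a>0$ and $s=x^2/a$, we have almost everywhere

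$$U_a+\tfrac12U_{xx}=h+(1-s)h'+2sh''.$$

In the first region this equals $h(s)[1+\frac\theta2-\frac12\theta(1-\theta)s]$, which is at most $c_\theta/n$ for a constant $c_\theta$ depending only on $\theta$. In the second it equals $1-b<0$.

Let $M^i$ be the $i$th coordinate of $\int w\,\mathrm dW$. Apply Itô's formula to $U(M^i,\varepsilon+\langle M^i\rangle)$, after mollification and localization, and let $\varepsilon\to0$. This gives

$$\mathbb E\big(M^i(T)^2-b\langle M^i\rangle_T\big)^+\le\frac{c_\theta}n\,\mathbb E\langle M^i\rangle_T.$$

Since $\langle M^i\rangle_T\le\int_0^T\|w\|_\infty^2\mathrm dt$, summing over $i$ yields $K_n\le b+c_\theta$. Let $n\to\infty$ and then $\theta\to1$. □

**Theorem 4.12.** *As $n\to\infty$, $\rho_n\sim n/(2\ln n)$.*

*Proof. Upper bound.* Put $\|y\|^2=\max_{Q\in\mathcal Q}Q^{-1}[y]$ and $\hat\alpha(w)=\min_{N\in\mathcal N}N^{-1}[w]$. Then $\|\cdot\|$ is a norm, and $\langle v,w\rangle^2\le\alpha(v)\hat\alpha(w)$.

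Given $f_1,\dots,f_k$, let $w$ equal $\sqrt{k/T}\,f_j$ on the $j$th of $k$ equal subintervals of $[0,T]$. Then $\eta=\int_0^Tw\,\mathrm dW$ has the law of $\sum G_jf_j$. Choose an even Borel map $y\mapsto Q(y)$ attaining the maximum in the definition of $\|y\|^2$. The vector $\xi=Q(\eta)^{-1}\eta$ has mean zero, so $\xi=\int_0^Tv\,\mathrm dW$ for some $v\in\mathcal U_{ad}$. Moreover, $\beta(\xi)\le\langle\xi,\eta\rangle=\|\eta\|^2$. By (4.2),

$$\mathbb E\|\eta\|^2=\mathbb E\int_0^T\langle v,w\rangle\mathrm dt\le\Big(\frac{\mathbb E\|\eta\|^2}{\kappa^*}\Big)^{1/2}\Big(\sum_j\hat\alpha(f_j)\Big)^{1/2}.$$

When (4.4) holds, the Gaussian sums formed from $S$ and from $F$ have the same law. Lemma 4.10 then gives

$$\sum_{s\in S}\|s\|^2\le\frac{c_n}{\kappa^*}\sum_{f\in F}\hat\alpha(f).$$

This excludes the conclusion of Lemma 4.3 for $h_1=\|\cdot\|^2$ and $h_2=(c_n/\kappa^*)\hat\alpha$. Hence some $M$ satisfies $Q^{-1}\le M\le(c_n/\kappa^*)N^{-1}$ for all $Q\in\mathcal Q$ and $N\in\mathcal N$. Taking $P=M^{-1}$ shows that $\kappa^\circ\ge\kappa^*/c_n$. Thus $\rho_n\le c_n$.

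*Lower bound.* Given $v$, put $w_i=\|v\|_1\operatorname{sgn}v_i$. Itô's isometry gives

$$\mathbb E\int_0^T\|v\|_1^2\mathrm dt=\mathbb E\Big\langle\int_0^Tv\,\mathrm dW,\int_0^Tw\,\mathrm dW\Big\rangle.$$

By the Cauchy–Schwarz inequality and the definition of $K_n$,

$$\mathbb E\int_0^T\|v\|_1^2\mathrm dt\le K_n\,\mathbb E\Big\|\int_0^Tv\,\mathrm dW\Big\|_1^2.\tag{4.7}$$

For $0<\varepsilon<1$, let $\mathcal N=\{\sigma\sigma^\tau+\varepsilon I:\sigma\in\{\pm1\}^n\}$. Let $\mathcal Q$ consist of the $n$ diagonal matrices with one diagonal entry $1/(1-\varepsilon)$ and the others $(n-1)/\varepsilon$. The reciprocals of these entries sum to one, so $\beta\ge\|\cdot\|_1^2$. Also $\alpha\le(1+\varepsilon)\|\cdot\|_1^2$. By (4.7), $\kappa^*\ge1/((1+\varepsilon)K_n)$.

If (4.3) holds, averaging over the sign vectors gives

$$\kappa n^2\le2^{-n}\sum_\sigma P[\sigma]=\operatorname{tr}P\le\frac n{1-\varepsilon}.$$

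Thus $\kappa^\circ\le1/((1-\varepsilon)n)$. Lemma 4.2 and $\varepsilon\to0$ yield $\rho_n\ge n/K_n$, and Lemma 4.11 completes the proof. □

## 5. Conclusion

Under (ND), quadratic potentials and positive factors account for all semiconvex functionals equivalent to a smooth one, apart from terms independent of the state and the control. For the problem (4.1) under (H), they reach every convex problem exactly when $n\le3$. In higher dimension there are uniformly convex problems, which have a unique optimal control by [10], Theorem 2.4, that no equivalent cost functional makes standard. In the worst case, the method covers a fraction of the convex range of $\kappa$ that is asymptotic to $2(\ln n)/n$.

The threshold and the asymptotic formula are proved only for (4.1). We have not treated them for the general system (2.1) or for running costs depending on the state, and we do not know the value of $\rho_4$.
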